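# Exact Gram Matrices Can Destabilize Subsampled Online Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampled online matrix factorization (SOMF) has a low-memory variant that computes codes from the exact Gram matrix of the dictionary and from per-column running averages. It uses two weight sequences, $t^{-u}$ and $c^{-v}$, and is known to reach stationary points when $(u,v)$ lies in a triangle of area $1/96$. We determine how far this guarantee extends: within $(0,1]^2$, it holds if and only if $v<u$. When $v>u$, the algorithm oscillates forever on a rank-one matrix, with probability one. The same instability limits its speed where it does converge. For $v<u<1$ and $n$ columns, the worst-case number of epochs before typical iterates are nearly stationary is of exact order $n^{(1-u)/(u-v)}$. For the weights used in the original experiments, this is $\sqrt n$.

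## I. Introduction

Online matrix factorization (OMF) [2] learns a dictionary from one column at a time. To handle very long columns, Mensch, Mairal, Thirion and Varoquaux [1] introduced SOMF, which computes codes and dictionary updates from a random subset of rows. They prove convergence for two code estimators. Estimator (b), which first appeared in [4], stores an averaged Gram matrix and an averaged correlation vector for every column. Estimator (c) stores only the correlations and uses the exact current Gram matrix. This reduces the extra memory from $nk^2$ to $nk$, where $k$ is the number of atoms.

The guarantee of [1] builds on stochastic majorization-minimization [3]. It requires a narrow range of weights and gives no rate. Lyu [5] later obtained rates for inexact surrogates and random block updates, assuming that the surrogate errors decay. In SOMF, these errors depend on the motion of the dictionary, so their decay is itself in question.

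Two-time-scale methods face a similar issue, and resolve it by letting auxiliary averages move faster than the iterate [6], [7]. For compositional gradient methods, a corrected average removes this requirement [8]. To our knowledge, no necessary condition on the weights and no lower bound on the number of epochs have been published for SOMF.

*Contribution.* We show that estimator (c) requires a separation of time scales, and we find what this costs. Combining a current Gram matrix with old correlations creates a positive feedback. On a rank-one matrix, it produces relaxation oscillations of the kind studied by FitzHugh [9]. A second example treats uniform weights. Matching upper bounds show that both the convergence region and the exponent in the number of epochs are sharp.

*Notations.* We follow [1]. Unmarked norms are Euclidean or Frobenius, $\mathbf 1$ is the all-ones vector, and $\mathbf e_1$ is the first basis vector. Iteration numbers are rounded to integers.

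## II. Prior art: subsampled online matrix factorization

### A. Problem statement

The data are columns $\mathbf x^{(1)},\dots,\mathbf x^{(n)}\in\mathbb R^p$ of norm at most $1$. Given $\lambda>0$ and $\mu,\nu\in[0,1]$, one minimizes

$$\bar f(\mathbf D)=\frac1n\sum_{i=1}^n f(\mathbf D,\mathbf x^{(i)}),\qquad f(\mathbf D,\mathbf x)=\min_{\boldsymbol\alpha\in\mathbb R^k}\tfrac12\|\mathbf x-\mathbf D\boldsymbol\alpha\|^2+\lambda\Omega(\boldsymbol\alpha),$$

where $\Omega(\boldsymbol\alpha)=(1-\nu)\|\boldsymbol\alpha\|_1+\frac\nu2\|\boldsymbol\alpha\|^2$. The dictionary ranges over the set $\mathcal C$ of $p\times k$ matrices whose columns, or atoms, satisfy $(1-\mu)\|\mathbf d\|_1+\frac\mu2\|\mathbf d\|^2\le1$.

Where $\mathbf D^\top\mathbf D$ is invertible, $\bar f$ has a locally Lipschitz gradient. We measure stationarity by

$$\Gamma(\mathbf D)=\max_{\mathbf D'\in\mathcal C}\langle\nabla\bar f(\mathbf D),\mathbf D-\mathbf D'\rangle ,$$

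which vanishes exactly at stationary points.

### B. SOMF with exact Gram computation

Fix a reduction factor $r>1$ and weights $w_t=t^{-u}$, $\gamma_c=c^{-v}$, with $u,v\in(0,1]$. Let $\boldsymbol\alpha(\mathbf G,\boldsymbol\beta)$ be the minimizer of $\frac12\boldsymbol\alpha^\top\mathbf G\boldsymbol\alpha-\boldsymbol\alpha^\top\boldsymbol\beta+\lambda\Omega(\boldsymbol\alpha)$, or $0$ if there is no unique minimizer. From now on, SOMF means Algorithms 3 and 4 of [1] with estimator (c). Iteration $t$ is as follows.

1. Draw a uniform index $i=i_t$ and set $\mathbf x_t=\mathbf x^{(i)}$. Draw a diagonal mask $\mathbf M_t$ whose entries equal $r$ with probability $1/r$, and $0$ otherwise. All draws are independent. The mask is *full* if it selects every row.
2. Increment the visit count $c=c^{(i)}$ and set $\boldsymbol\beta^{(i)}_t=(1-\gamma_c)\boldsymbol\beta^{(i)}_{t-1}+\gamma_c\mathbf D_{t-1}^\top\mathbf M_t\mathbf x_t$. The other $\boldsymbol\beta^{(j)}$ are unchanged.
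3. Set $\mathbf G_t=\mathbf D_{t-1}^\top\mathbf D_{t-1}$ and $\boldsymbol\alpha_t=\boldsymbol\alpha(\mathbf G_t,\boldsymbol\beta_t^{(i)})$.
4. Set $g_t(\mathbf D)=\frac12\|\mathbf x_t-\mathbf D\boldsymbol\alpha_t\|^2+\lambda\Omega(\boldsymbol\alpha_t)$ and $\bar g_t=(1-w_t)\bar g_{t-1}+w_tg_t$. The same averages of $\mathbf x_t\boldsymbol\alpha_t^\top$ and $\boldsymbol\alpha_t\boldsymbol\alpha_t^\top$ are denoted $\bar{\mathbf B}_t$ and $\bar{\mathbf C}_t$.
5. For each atom in turn, minimize $\bar g_t$ over its selected rows, subject to $\mathbf D\in\mathcal C$.

Step 5 projects the selected rows of the *target*

$$\hat{\mathbf d}^{(j)}=\mathbf d^{(j)}+(\bar{\mathbf b}_t^{(j)}-\mathbf D\bar{\mathbf c}_t^{(j)})/\bar{\mathbf C}_t[j,j]$$

onto the ball left available by the frozen rows. An atom with $\bar{\mathbf C}_t[j,j]=0$ is unchanged.

We use the nondegeneracy assumption of [1]. Since $\bar{\mathbf C}_1$ has rank at most one, we impose its second half only after some time.

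**(A)** For some $\rho>0$ and $t_0$, the run belongs to the event $\mathcal A(\rho,t_0)$ that $\mathbf G_t\succeq\rho\mathbf I$ for all $t\ge1$ and $\bar{\mathbf C}_t\succeq\rho\mathbf I$ for all $t\ge t_0$.

Proposition 1 of [1] states that, under nondegeneracy, $\bar f(\mathbf D_t)$ converges and all limit points are stationary, almost surely, if $\frac{11}{12}<u<1$ and $\frac34<v<3u-2$.

## III. Oscillations caused by old correlations

### A. The ratio of time scales

By time $t$, each column has been visited about $t/n$ times. Its correlations are therefore refreshed at an average rate $\eta_t=n^{v-1}t^{-v}$ per iteration. The surrogate is refreshed at rate $w_t$. The behavior of SOMF is governed by

$$\kappa_t=\eta_t/w_t=n^{v-1}t^{u-v}.$$

When $\kappa_t$ is small, the correlations are nearly frozen. If an atom then grows, the exact Gram matrix shrinks its code, and the smaller code makes the atom grow further.

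### B. A rank-one matrix

**Instance 1.** Take $p\ge3$, $k=1$, the unit $\ell_1$ ball for $\mathcal C$, $\Omega(\alpha)=\alpha^2/2$, and $0<\lambda\le1/(50p)$. All $n\ge2$ columns equal

$$\mathbf x=\tfrac34\mathbf e_1+\tfrac1{4p}\mathbf 1 .$$

The initial atom $\mathbf d_0\in\mathcal C$ is any vector with positive entries.

Let $\bar\alpha_t$ be the $w$-weighted average of the codes, and put $s_t=\bar\alpha_t/\bar C_t$. The target is $s_t\mathbf x$. Hence $\bar g_t$ is minimized at $\pi(s_t)$, where $\pi(s)$ is the projection of $s\mathbf x$ onto $\mathcal C$. Define

$$b(s)=\mathbf x^\top\pi(s),\qquad\phi(s)=\frac{\|\pi(s)\|^2+\lambda}s,\qquad \mathbf z=\mathbf x-\frac{\mathbf 1}p,\qquad s_e=1+p\lambda,\qquad s_0=\frac{\sqrt\lambda}{\|\mathbf x\|}.$$

Soft thresholding gives the following values.

| | $0<s\le1$ | $1\le s\le4/3$ | $s\ge4/3$ |
|---|---|---|---|
| $\pi(s)$ | $s\mathbf x$ | $\mathbf 1/p+s\mathbf z$ | $\mathbf e_1$ |
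| $b(s)$ | $s\lVert\mathbf x\rVert^2$ | $s\lVert\mathbf z\rVert^2+1/p$ | $\mathbf x[1]$ |
| $\phi(s)$ | $s\lVert\mathbf x\rVert^2+\lambda/s$ | $s\lVert\mathbf z\rVert^2+s_e/(ps)$ | $(1+\lambda)/s$ |

Appendix B checks four properties.

- **(P1)** $b$ is nondecreasing, and $\phi(s)-b(s)$ has the sign of $s_e-s$.
- **(P2)** $\phi$ is strictly increasing on $I=[s_0,4/3]$ and decreasing on either side of $I$. Also $\phi'(s_e)>0$.
- **(P3)** $\bar f(\pi(s))\ge\bar f(0)/2>1/8$ for $s\le s_0$, and $\bar f(\mathbf e_1)\ge1/(48p)$.
- **(P4)** The only nonzero, nonnegative stationary point is $\mathbf d_e=\pi(s_e)$. It is a global minimizer, and $\bar f(\mathbf d_e)\le\lambda/2$.

Informally, with $y$ the stored correlation, SOMF follows $\dot s\propto\phi(s)-y$ and $\dot y=\kappa\,(b(s)-y)$. For small $\kappa$, (P2) makes the equilibrium unstable, and $s$ jumps back and forth across $I$. In contrast, OMF has $y=b(s)$. Its run is deterministic and independent of $n$, and (P1) drives it to $\mathbf d_e$.

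### C. Uniform weights

For $u=v=1$ we have $\kappa_t=1$, and a stronger feedback is needed. A second atom provides it.

**Instance 2.** Take $p=k=2$, unit $\ell_2$ balls, and $\lambda\Omega=\|\cdot\|_1$. Let $\mathbf a_1=(\frac12,\frac{\sqrt3}2)$, $\mathbf a_2=(\frac12,-\frac{\sqrt3}2)$ and $\mathbf D_0=[\mathbf a_1,\mathbf a_2]$. For a large integer $m$ and $\varepsilon=m^{-1/4}$, the $2m+6$ columns are:

- $m$ copies of $2\mathbf a_1$ and $m$ copies of $3m\mathbf a_2$, called *anchors*;
- $3m\mathbf a_2+\xi\mathbf a_1$, once with $\xi=10$, once with $\xi=2-\varepsilon$, and three times with $\xi=\varepsilon-\frac23$;
- $\mathbf a_2+(\varepsilon-\frac{74}3)\mathbf a_1$.

The column with $\xi=10$ creates the feedback, the next four saturate it, and the last cancels most of its constant part.

To recover the normalization of Section II, multiply the atoms by $\sqrt2$, the data by a small $\tau$, and $\lambda$ by $\sqrt2\tau$. This only rescales the run.

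## IV. Convergence analysis

We state the main result first. Its negative half is a corollary of Propositions 2 and 4. Proofs are in Appendix A.

### A. The exact convergence region

**Proposition 1 (Convergence if and only if $v<u$).** Let $r\ge2$ and $u,v\in(0,1]$.

1. If $v<u$, then on every instance, for almost every run satisfying (A), $\bar f(\mathbf D_t)$ converges and every limit point of $(\mathbf D_t)$ is stationary.
2. If $v\ge u$, there is an instance on which, with positive probability, (A) holds and some limit point is not stationary.

Except at $u=v=1$, any $r>1$ is allowed and the failure has probability one.

### B. The number of epochs

**Proposition 2 (Lower bound).** Consider Instance 1 with $r>1$, $u<1$ and $v\le1$, and fix $\theta\in(0,1)$. There are $K,\rho>0$, independent of $n$, with the following properties.

1. Let $T\ge K$, $n\le T^{1-\theta}$ and $\kappa_T\le1/K$. With probability at least $1-T^{-2}$, the event $\mathcal A(\rho,T/4)$ holds, and
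$$\bar f(\mathbf d_t)\ge\frac1{50p},\qquad\Gamma(\mathbf d_t)\ge\frac1K$$
for all but a fraction $K(\kappa_T+T^{u-1})$ of the iterations $t\in[T,2T]$.
2. Let $n$ be fixed, with $\limsup_t\kappa_t<1/K$. Almost surely, (A) holds and every $\pi(s)$ with $s\in I$ is a limit point. In particular,
$$\liminf_t\bar f(\mathbf d_t)\le\lambda/2,\qquad\limsup_t\bar f(\mathbf d_t)\ge\bar f(0)/2 .$$

As $\lambda$ may be arbitrarily small, the typical loss can exceed the optimum by an arbitrary factor.

**Proposition 3 (Matching upper bound).** Let $r>1$, $v<u<1$, $\theta\in(0,1)$ and $\rho>0$. There is $K$, independent of $n$ and of the data, such that the following holds for $T\ge K$ and $n\le T^{1-\theta}$. Outside an event of probability at most $T^{-2}$, the event $\mathcal A(\rho,T/4)$ implies

$$\frac1T\sum_{T\le t<2T}\Gamma(\mathbf D_t)^2\le\frac K{\kappa_T^2}+o(1),$$

where $o(1)\to0$ as $T\to\infty$, uniformly in $n$ and the data.

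To compare the bounds, let $v<u<1$ and $E_n=n^{(1-u)/(u-v)}$. After $\tau E_n$ epochs of $n$ iterations, $\kappa_T=\tau^{u-v}$. Let $n\to\infty$ with $\tau$ fixed.

- For small $\tau$, 99% of the iterates in $[T,2T]$ on Instance 1 are far from stationary, with probability tending to one.
- For large $\tau$, the mean squared gap on nondegenerate runs is as small as desired, on every instance.

Thus $E_n$ is the exact order of the worst-case number of epochs. Inside the triangle of [1], its exponent takes every value in $(0,\frac12)$. The experiments of [1] use $u=0.917$ and $v=0.751$, for which $E_n=\sqrt n$.

### C. The case of uniform weights

**Proposition 4.** Let $u=v=1$ and $r\ge2$. On Instance 2 with $m$ large enough, with positive probability, (A) holds and some limit point is not stationary.

## V. Conclusion

The guarantee for exact-Gram SOMF extends to the region $v<u$ and no further. Within that region, when $u<1$, the algorithm can need polynomially many epochs on a problem that OMF solves in a time independent of $n$.

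These are worst-case statements about estimator (c), and they do not contradict the experiments of [1]. The lower bound concerns typical iterates, since the oscillation passes briefly near the optimum. Our constants depend on $p$ and $r$ because, as in [1], the proofs wait for full masks. We have not optimized this dependence.

## Appendix A. Proofs

In Sections A-1 to A-3, $n\le T^{1-\theta}$ and $T$ is large. The constants $K$ and $O(\cdot)$ do not depend on $n$, $T$ or the data, and $K$ may change between occurrences. Terms $o(1)$ have deterministic bounds that tend to zero uniformly as $T\to\infty$. An event is *likely* if its complement has probability $O(T^{-a})$ for every $a$. Set

$$L=\lceil\log^2T\rceil,\qquad w=T^{-u},\qquad\gamma=(T/n)^{-v},\qquad\kappa=\kappa_T=\frac\gamma{nw}.$$

Both $w$ and $\gamma$ are polynomially small in $T$. Define the lagged dictionary by $\tilde{\mathbf D}_0=\mathbf D_0$ and $\tilde{\mathbf D}_t=(1-\eta_t)\tilde{\mathbf D}_{t-1}+\eta_t\mathbf D_{t-1}$.

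### A-1. Basic properties of the estimates

**Lemma 1 (Averaging).** It is likely that $\boldsymbol\beta_t^{(i)}=\tilde{\mathbf D}_t^\top\mathbf x^{(i)}+o(1)$ for all $i$ and all $t\in[T/8,2T]$, and that any $L$ consecutive masks up to time $2T$ include a full one.

*Proof.* The second claim is a union bound, since a mask is full with probability $r^{-p}$.

Fix $i$ and let $T'=T^{1-\theta/2}$. Let $\gamma'_t=(c^{(i)}_{t-1}+1)^{-v}$, which is predictable. By Chernoff's bound, it is likely that $\gamma'_t=(1+o(1))n\eta_t$ on $[T',2T]$. The vectors $\boldsymbol\beta^{(i)}_t$ are bounded. Thus each coordinate $E_t$ of the error satisfies

$$E_t=(1-\eta_t)E_{t-1}+o(1)\eta_t+\xi_t,$$

where $\xi_t$ is a martingale difference of size $O(\gamma'_t)$ and conditional variance $O(\gamma_t'^2/n)$. Replace $\xi_t$ by $0$ when $\gamma'_t>2n\eta_t$. This changes nothing on the likely event.

Unroll the recursion from $T'$, with $\Pi_{l,t}=\prod_{l<j\le t}(1-\eta_j)$. Since $\eta_j\ge1/j$ for $j\ge n$, the initial term is $O(T'/t)=o(1)$. Since $\sum_l\Pi_{l,t}\eta_l\le1$, the drift term is $o(1)$.

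The martingale sum $\sum_l\Pi_{l,t}\xi_l$ has increments and total conditional variance at most $h=KT^{-\theta v/2}$. Freedman's inequality [12] bounds the probability that its modulus exceeds $a$ by $2\exp(-a^2/(2h+2ah))$. Take $a=h^{1/4}$ and a union bound over $i$, $t$ and the coordinates. ∎

**Lemma 2 (Tracking).** Let $\mathbf D_t^\star$ minimize $\bar g_t$ on $\mathcal C$. On $\mathcal A(\rho,T/4)$ and the event of Lemma 1, for $t\in[T/2,2T]$,

$$\|\mathbf D^\star_t-\mathbf D^\star_{t-1}\|=O(w),\qquad\|\mathbf D_t-\mathbf D_t^\star\|=o(1).$$

*Proof.* We adapt Lemma 3 of [1]. The codes are bounded, so $\bar g_t-\bar g_{t-1}$ and its gradient are $O(w)$ on $\mathcal C$ for $t\ge T/4$. Strong convexity gives the first bound.

Let $S_t=\bar g_t(\mathbf D_t)-\bar g_t(\mathbf D^\star_t)$. Step 5 never increases $\bar g_t$, so $S_t\le S_{t-1}+O(w)$. At a full mask, each atom is minimized exactly, and

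$$\bar g_t(\mathbf D_{t-1})-\bar g_t(\mathbf D_t)\ge\tfrac\rho2\|\mathbf D_t-\mathbf D_{t-1}\|^2 .$$

Summing the optimality conditions of the atoms also gives

$$S_t\le\langle\nabla\bar g_t(\mathbf D_t),\mathbf D_t-\mathbf D^\star_t\rangle\le K\|\mathbf D_t-\mathbf D_{t-1}\|\sqrt{S_t}.$$

Together these imply $S_t\le(1-1/K)(S_{t-1}+O(w))$. This contraction occurs at least every $L$ steps, so $S_t=o(1)$ from time $T/2$ on. Strong convexity concludes. ∎

### A-2. Convergence: proofs of Proposition 3 and of Proposition 1, part 1

Assume $v<u\le1$, and work on the events of Lemma 2.

*1) The codes are nearly exact.* The lag $e_t=\|\tilde{\mathbf D}_t-\mathbf D_t^\star\|$ satisfies

$$e_t\le(1-\eta_t)e_{t-1}+\eta_t\big(O(1/\kappa)+o(1)\big).$$

Since $v<1$, we have $\sum_{T/2<t\le T}\eta_t\to\infty$. Hence $e_t=O(1/\kappa)+o(1)$ on $[T,2T]$.

By Lemmas 1 and 2, the objective defining $\boldsymbol\alpha_t$ differs from the exact coding objective at $\mathbf D^\star_{t-1}$ by a function whose gradient is $O(1/\kappa)+o(1)$ on bounded sets. Strong convexity then gives

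$$g_t(\mathbf D^\star_{t-1})\le f(\mathbf D^\star_{t-1},\mathbf x_t)+O(\kappa^{-2})+o(1).$$

*2) Descent.* Put $V_t=\bar g_t(\mathbf D_t^\star)$ and $H_t=V_t-\bar f(\mathbf D_t^\star)$. From $V_t\le\bar g_t(\mathbf D^\star_{t-1})$,

$$V_t-V_{t-1}\le w_t\big(-H_{t-1}+\zeta_t+O(\kappa^{-2})+o(1)\big),$$

where $\zeta_t=f(\mathbf D_{t-1},\mathbf x_t)-\bar f(\mathbf D_{t-1})$ is a bounded martingale difference. By Azuma's inequality, it is likely that $|\sum w_t\zeta_t|\le L(w\sum w_t)^{1/2}$ on every subinterval $(t',t'']$ of $[T,2T]$. With sums over that subinterval,

$$V_{t''}-V_{t'}\le-\sum w_tH_{t-1}+\big(O(\kappa^{-2})+o(1)\big)\sum w_t+o(1).\tag{1}$$

*3) Stationarity.* The function $\bar g_t$ majorizes an average of the independent functions $f(\cdot,\mathbf x_l)$, $l\le t$. The weights of this average are at most $w_t$, because $w_l(1-w_{l+1})\le w_{l+1}$. The functions are uniformly bounded and Lipschitz on bounded sets. By Hoeffding's inequality and a net, it is likely that $\bar g_t-\bar f\ge-o(1)$ within distance $1$ of $\mathcal C$, for all $t\in[T,2T]$.

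On a ball of fixed radius around $\mathbf D_t^\star$, this difference has a bounded, Lipschitz gradient. A small gradient step therefore gives $\|\nabla(\bar g_t-\bar f)(\mathbf D_t^\star)\|^2\le KH_t+o(1)$. As $\mathbf D^\star_t$ minimizes $\bar g_t$,

$$0\le\Gamma(\mathbf D_t)^2\le KH_t+o(1).\tag{2}$$

If $u<1$, then $\sum_{T<t\le2T}w_t\to\infty$, while $V_t$ is bounded and $w_t\in[w/2,w]$. So (1) and (2) prove Proposition 3. ∎

*4) Almost sure convergence.* We use the classical argument based on critical values [11]. Fix $n$, so that $\kappa_T\to\infty$. It suffices to work on each of countably many events $\mathcal A(\rho,t_0)$. By Borel–Cantelli, (1) and (2) hold for all large $T$. Each window $(T,2T]$ has total weight at least $1/2$, so (1) extends to all $t''>t'$, with errors vanishing as $t'\to\infty$.

The stationary points with $\mathbf D^\top\mathbf D\succeq\rho\mathbf I$ form a semialgebraic set, hence a finite union of connected smooth manifolds [13]. Stationarity forces $\bar f$ to be constant on each. There are thus finitely many stationary values.

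Suppose $\liminf V_t<\limsup V_t$. Choose a compact interval of positive length strictly between them that contains no stationary value. By (2) and compactness, $H_t$ exceeds a positive constant whenever $t$ is large and $V_t$ lies in this interval. Since $V_t-V_{t-1}\to0$, (1) forbids late upcrossings of the interval, a contradiction. So $V_t$ converges.

Finally, $|H_t-H_{t-1}|=O(w_t)$. If $H_t\ge\epsilon>0$ infinitely often, then $H_t\ge\epsilon/2$ on arbitrarily late stretches of weight $\epsilon/K$. By (1), this contradicts the convergence of $V_t$. Hence $H_t\to0$, so $\bar f(\mathbf D_t)$ converges and $\Gamma(\mathbf D_t)\to0$. ∎

### A-3. Oscillation: proof of Proposition 2

*1) Reduction to two variables.* By induction, $\mathbf d_t\ge0$, $0\le\beta_t^{(i)}\le r$ and $0\le\alpha_t\le r/\lambda$. From the first nonempty mask on, $\bar C_t>0$ and $s_t\ge\lambda/r$.

An update with a nonempty mask either exhausts the $\ell_1$ budget or copies some rows of $s_t\mathbf x$. Therefore, surely,

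$$\|\mathbf d_t\|_1\ge m_0:=\min\{\|\mathbf d_0\|_1,\lambda/(4pr)\}.$$

It follows that $G_t\ge m_0^2/p$, and that $y_t:=\mathbf x^\top\tilde{\mathbf d}_t$ lies in $[m_0/(4p),1]$.

By Lemma 1, the codes are bounded below on $[T/8,2T]$, so $\bar C_t$ is bounded below on $[T/4,2T]$. A union bound over the scales $2^jT$ shows that $\mathcal A(\rho,T/4)$ is likely, for a fixed $\rho$. Also $s_t\le\bar C_t^{-1/2}$ by Cauchy–Schwarz.

We have the exact identities

$$\alpha_t=\frac{\beta_t^{(i_t)}}{\|\mathbf d_{t-1}\|^2+\lambda},\qquad s_t-s_{t-1}=w_t\frac{\alpha_t}{\bar C_t}(1-s_{t-1}\alpha_t).\tag{3}$$

Lemma 2 gives $\mathbf d_t=\pi(s_t)+o(1)$. It is therefore likely that, on $[T,2T]$,

$$\begin{aligned}s_t-s_{t-1}&=w_t\Lambda_t\big(\phi(s_{t-1})-y_{t-1}+o(1)\big),\\ y_t-y_{t-1}&=\eta_t\big(b(s_{t-1})-y_{t-1}+o(1)\big),\end{aligned}\tag{4}$$

with $\Lambda_t=\alpha_t/(\bar C_t\phi(s_{t-1}))\in[1/K,K]$.

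*2) Escape from the equilibrium.* Let $y_e=b(s_e)=\phi(s_e)$. Avoidance of unstable equilibria is classical in fixed dimension [10]. We need a bound uniform in $n$, and obtain it by exchanging two draws.

**Lemma 3 (Escape).** There are $\delta,\kappa_0>0$ such that, if $\kappa\le\kappa_0$, it is likely that $\max(|s_t-s_e|,|y_t-y_e|)>\delta/2$ for some $t\in[T,2T]$.

*Proof.* The constants in this proof do not depend on $\delta$ or $\kappa_0$. Call the run *confined* at time $t$ if:

- $\mathbf 1^\top\mathbf d_t=1$, $\bar C_t\ge\rho$, and all counts lie in $[t/(2n),2t/n]$;
- $s_t$, $\mathbf d_t$ and all $\beta_t^{(i)}$ are within $\delta$ of $s_e$, $\mathbf d_e$ and $y_e$, respectively.

On the likely events above, a run that violates the conclusion is confined throughout $[T+L,2T]$.

The vector $\mathbf d_e$ has positive entries, and $s_e\mathbf x-\mathbf d_e=\lambda\mathbf 1$. For small $\delta$, the projection in a confined step thus subtracts one positive number from all selected entries. Consequently

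$$\mathbf d_t=\mathbf d_{t-1}+\mathbf P_t(s_t\mathbf z-\mathbf d_{t-1}),\qquad\alpha_t=1/s_e+O(\delta),\tag{5}$$

where $\mathbf P_t$ is the orthogonal projector onto the zero-sum vectors supported on the selected rows. In particular, $\mathbf P_t=0$ if at most one row is selected.

*The coupling.* Condition on a confined state at a time $t_0\in[T,3T/2]$. Put $t_1=t_0+3$ and $N=\lceil L/w\rceil$. Let $\mathcal S$ be the event that:

- the next two indices differ, their masks select at most one row, and their codes $\alpha,\alpha'$ differ by at least $\gamma/K$;
- the third mask is full;
- among the following $N$ draws, any $L$ consecutive ones include a full mask, and any $\lceil1/w\rceil$ consecutive ones contain each index at most $L+12/(nw)$ times.

For the first item, take the first mask empty. Changing the second mask from empty to row $1$ alone changes $\alpha'$ by at least a constant times $\gamma$, so one of these two choices works. The third item is likely by Chernoff's bound. Hence $\mathbb P(\mathcal S)\ge p_0$ for a constant $p_0>0$.

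Construct a second run by exchanging the two draws that follow $t_0$. It has the same law as the first. We claim that, on $\mathcal S$, the runs cannot both stay confined until $t_1+N$. Suppose they do. Write $\Delta$ for their difference, and $\sigma_t=\Delta s_t$.

*The initial difference.* By (5), the exchanged steps leave $\mathbf d$ unchanged, so they produce the same two codes in opposite orders. At time $t_1$, all counts and all $\beta^{(i)}$ agree. Moreover,

$$\Delta\bar\alpha=\omega(\alpha'-\alpha),\qquad\Delta\bar C=(\alpha+\alpha')\Delta\bar\alpha,$$

where $\omega=(1-w_{t_1})(w_{t_0+2}-w_{t_0+1}+w_{t_0+1}w_{t_0+2})$. Since $u<1$, we have $\omega\ge w^2/K$. Also $\sigma_{t_1}=(-1+O(\delta))\Delta\bar\alpha/\bar C_{t_1}$. After possibly relabeling the runs,

$$\sigma_{t_1}\ge T^{-3}/K,\qquad\Delta\bar C_{t_1}=O(\sigma_{t_1}),\qquad\Delta\mathbf d_{t_1}=\sigma_{t_1}\mathbf z .$$

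*Growth of the difference.* Let $\chi=2s_e^2\|\mathbf z\|^2/(\|\mathbf d_e\|^2+\lambda)$. The inequality $\phi'(s_e)>0$ says that $\chi>1$. Set $A=(\chi-1)/s_e^2$. We show by induction that, for $t_1<t\le t_1+N$,

$$\frac{A\lambda^2}{4r^2}\,w\le\frac{\sigma_t-\sigma_{t-1}}{\sigma_{t-1}}\le\frac{2A}\rho\,w .\tag{6}$$

Assume (6) before time $t$. By (5), the vector $\mathbf h_l=\Delta\mathbf d_l-\sigma_l\mathbf z$ satisfies

$$\mathbf h_l=(\mathbf I-\mathbf P_l)\big(\mathbf h_{l-1}-(\sigma_l-\sigma_{l-1})\mathbf z\big),$$

and it vanishes at every full mask. Thus $\|\mathbf h_l\|=O(Lw)\sigma_l=o(1)\sigma_l$ for $l<t$.

Next, $|\Delta\beta_l^{(i)}|\le K\gamma\sum\sigma_{j-1}$, where the sum is over the visits $j\in(t_1,l]$ to column $i$. Split the sum into blocks of $\lceil1/w\rceil$ iterations. By (6), $\sigma$ decreases geometrically from block to block as we go back in time. So, for $l\le t$,

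$$|\Delta\beta_l^{(i)}|\le K\gamma\big(L+1/(nw)\big)\sigma_{l-1}=\big(O(\kappa)+o(1)\big)\sigma_{l-1}.$$

Using $\mathbf d_e^\top\mathbf z=s_e\|\mathbf z\|^2$ in the first identity of (3),

$$\Delta\alpha_l=\big(-\chi/s_e^2+O(\delta+\kappa)+o(1)\big)\sigma_{l-1}.$$

Averaging gives $\Delta\bar C_t=O(\sigma_{t-1})$. In the second identity of (3), the difference of $\alpha_t/\bar C_t$ is multiplied by $1-s_{t-1}\alpha_t=O(\delta)$. Hence

$$\sigma_t-\sigma_{t-1}=w_t\big(A/\bar C_t+O(\delta+\kappa)+o(1)\big)\sigma_{t-1}.$$

Since $\rho\le\bar C_t\le r^2/\lambda^2$ and $w/2\le w_t\le w$, this proves (6) for small $\delta$ and $\kappa_0$.

Now (6) gives $\sigma_{t_1+N}\ge T^{-3}e^{L/K}/K>2\delta$, which contradicts confinement and proves the claim. As the two runs have the same law, each loses confinement with conditional probability at least $p_0/2$.

Since $LN=o(T)$, we can repeat this on $L$ consecutive blocks starting at $T+L$. The probability of staying confined is at most $(1-p_0/2)^L$. ∎

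*3) Jumps.* For a constant $J$ chosen below, apply (4) and Lemma 3 at the scales $T/2^j$, $0\le j\le J$, with $\theta/2$ in place of $\theta$. On these scales $\kappa_t\le2^J\kappa$, which we may take as small as needed.

Fix $\epsilon>0$, and suppose that $s_t\in I$ and $y_t\ge\phi(s_t)+\epsilon$. In $O(1/w_t)$ iterations, $y$ moves by only $O(\kappa_t)$. Since $\phi$ increases on $I$, (4) shows that $s$ decreases steadily and falls below $s_0$ within $O(1/w_t)$ iterations. Likewise, if $y_t\le\phi(s_t)-\epsilon$, then $s$ rises above $4/3$ within $O(1/w_t)$ iterations. We call these passages *jumps*. The constants here depend on $\epsilon$.

*4) The run leaves $I$ by time $T$.* Let $t_2\le T/2^{J-1}$ be the escape time given by Lemma 3 at scale $T/2^J$. Suppose $s_t\in I$ on $[t_2,T]$. By step 3, $|y_t-\phi(s_t)|<\epsilon$ on $[t_2,T/2]$. For small $\epsilon$, it follows that $|y_{t_2}-y_e|\ge\delta'$, where $\delta'>0$ depends on $\delta$ but not on $\epsilon$.

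Say $y_{t_2}\ge y_e+\delta'$; the other case is symmetric. While this inequality persists, $\phi(s_t)\ge y_e+\delta'/2$. Thus $s_t$ lies in a fixed compact subset of $(s_e,4/3]$. On that set $b-\phi\ge3\epsilon$ for small $\epsilon$, by (P1). Then (4) gives $y_{t+1}-y_t\ge\epsilon\eta_{t+1}$, so the inequality does persist.

But $\sum_{t_2<t\le T/2}\eta_t\ge(J-2)/2$, while $0\le y_t\le1$. Choosing $J>2+2/\epsilon$ gives a contradiction.

*5) Later visits to the middle of $I$ are brief.* By (P1)–(P3), we can choose $s_-\in(s_0,1)$ and $s_+\in(s_e,4/3)$ so close to the ends of $I$ that

$$b(s_-)<\phi(s_0),\qquad b(s_+)>\phi(4/3),\qquad\bar f(\pi(s))\ge\frac1{49p}\ \text{ for }s\notin[s_-,s_+].$$

When $s$ enters $I$ from above, it is decreasing, so $y\ge\phi(4/3)-o(1)$ by (4). This bound persists while $s>s_+$, because $b(s)>\phi(4/3)$ there. On reaching $s_+$, the run therefore starts a downward jump. Symmetrically, a run that reaches $s_-$ from below $s_0$ has $y\le\phi(s_0)+o(1)$ and starts an upward jump.

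After the exit of step 4, every visit to $[s_-,s_+]$ thus belongs to a jump, and the jumps alternate. Between the starts of consecutive jumps, $y$ moves by at least $\phi(4/3)-\phi(s_0)-o(1)$. Within $[T,2T]$, this takes at least $1/(K\kappa w)$ iterations. So at most $2+O(\kappa wT)$ jumps meet $[T,2T]$, and each lasts $O(1/w)$ iterations. They occupy a fraction $O(\kappa+T^{u-1})$ of the window.

All other iterates lie in the compact set

$$\{\mathbf d\in\mathcal C:\ \mathbf d\ge0,\ \|\mathbf d\|_1\ge m_0,\ \bar f(\mathbf d)\ge1/(50p)\}.$$

On this set $\Gamma$ is bounded below by a positive constant, by (P4). This proves part 1.

*6) The jumps never stop.* Fix $n$. By Borel–Cantelli, (A) holds, and so do (4) and step 5 at all large times. If there were finitely many jumps, then eventually either $s_t>s_+$ always, or $s_t<s_-$ always.

In the first case, $\liminf y_t\ge b(s_+)>\max_{s\ge s_+}\phi(s)$. In the second, $\limsup y_t\le b(s_-)<\min_{s\le s_-}\phi(s)$. Since $\sum w_t=\infty$, both contradict (4). So $s_t$ crosses $I$ infinitely often with vanishing steps, which proves part 2. ∎

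Part 2 applies to every $n\ge2$ if $v>u$, and to large $n$ if $v=u<1$. For Proposition 1, only $u=v=1$ remains.

### A-4. Uniform weights: proof of Proposition 4

In this section, the constants in $O(\varepsilon)$ and $O(m)$ are absolute. Let $\mathbf e$ be the unit vector orthogonal to $\mathbf a_1$ with $\mathbf e^\top\mathbf a_2=\sqrt3/2$. Let $\operatorname{sat}$ be the projection onto $[-1,1]$. Define the convex region and affine coordinate

$$\mathcal R=\Big\{\mathbf D\in\mathcal C:\|\mathbf d^{(1)}-\mathbf a_1\|\le\frac{2\varepsilon}m,\ \|\mathbf d^{(2)}-\mathbf a_2\|\le\frac{\varepsilon^2}m\Big\},\qquad q(\mathbf D)=\frac{4m}\varepsilon\mathbf a_2^\top(\mathbf d^{(1)}-\mathbf a_1)-1 .$$

Let $\mathbf B(\mathbf D,\tilde{\mathbf D})$ and $\mathbf C(\mathbf D,\tilde{\mathbf D})$ be the sums of $\mathbf x\boldsymbol\alpha^\top$ and $\boldsymbol\alpha\boldsymbol\alpha^\top$ over the $n$ columns, with $\boldsymbol\alpha=\boldsymbol\alpha(\mathbf D^\top\mathbf D,\tilde{\mathbf D}^\top\mathbf x)$. Say that a pair $(\mathbf B,\mathbf C)$ has *level* $U\in[-3,3]$ if

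$$\begin{gathered}\mathbf b^{(1)}-C_{12}\mathbf a_2=2m(1+O(\varepsilon))\mathbf a_1+\tfrac\varepsilon{\sqrt3}(1+U+O(\varepsilon))\mathbf e,\\ \mathbf b^{(2)}-C_{22}\mathbf a_2=3m^2(1+O(\varepsilon))\mathbf a_2+O(m),\\ C_{11}=m(1+O(\varepsilon)),\qquad C_{12}=O(m),\qquad C_{22}=9m^3(1+O(\varepsilon)).\end{gathered}\tag{7}$$

An average of such pairs has the average level. The next lemma is proved in Appendix B.

**Lemma 4.** Let $m$ be large and $\mathbf D,\tilde{\mathbf D}\in\mathcal R$.

1. The pair $(\mathbf B,\mathbf C)(\mathbf D,\tilde{\mathbf D})$ has level $3\operatorname{sat}(q(\mathbf D)-q(\tilde{\mathbf D}))$.
2. Apply the dictionary update to $\mathbf D$ with a pair of level $U$. A full mask gives $\mathbf D^+\in\mathcal R$ with unit atoms and $q(\mathbf D^+)=U+O(\varepsilon)$. If $\mathbf D$ has unit atoms, any other mask leaves it unchanged.

A stationary point $\mathbf D\in\mathcal R$ is fixed by the full update with $(\mathbf B,\mathbf C)(\mathbf D,\mathbf D)$. It therefore satisfies $q(\mathbf D)=O(\varepsilon)$.

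*1) A sequence of draws that freezes the dictionary.* Consider

$$\mathbf E_t=t(\bar{\mathbf B}_t-\mathbf D_0\bar{\mathbf C}_t)=\sum_{l\le t}(\mathbf x_l-\mathbf D_0\boldsymbol\alpha_l)\boldsymbol\alpha_l^\top .$$

First, visit one anchor of each kind $T_0$ times. At its $c$-th visit, use the full mask if $\lfloor c/r\rfloor>\lfloor(c-1)/r\rfloor$, and the empty mask otherwise. For the anchor $\mathbf x=R\mathbf a_j$, this gives $\boldsymbol\beta=\vartheta\mathbf D_0^\top\mathbf x$ with $\vartheta=r\lfloor c/r\rfloor/c\le1$. Its code is $(\vartheta R-1)_+$ on atom $j$ and zero on the other.

Column $j$ of $\mathbf E_t$ is then a nonnegative multiple of $\mathbf a_j$, so $\mathbf D_t=\mathbf D_0$. Both multiples tend to infinity with $T_0$.

Next, cycle through all columns. In cycle $c$, select one row if $\lfloor2c/r\rfloor>\lfloor2(c-1)/r\rfloor$, and no row otherwise. Alternate the selected row from one such cycle to the next. Since $r\ge2$, each row has frequency $1/r$. The dictionary stays at $\mathbf D_0$ as long as $\mathbf E_t$ has the same entrywise signs as $\mathbf D_0$.

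While it does, $\boldsymbol\beta^{(i)}\to\mathbf D_0^\top\mathbf x^{(i)}$ as $c\to\infty$, uniformly in $T_0$. The contribution of a cycle to $\mathbf E_t$ tends to $\mathbf B-\mathbf D_0\mathbf C$, evaluated at $(\mathbf D_0,\mathbf D_0)$. By (7), this matrix has strictly the required signs. Only boundedly many cycles can contribute wrong signs, and partial cycles contribute a bounded amount. For large $T_0$, the dictionary therefore remains $\mathbf D_0$ forever.

*2) Random continuation.* With positive probability, the run follows this sequence up to a large time $T$. Condition on that event. Let $\tau$ be the first time that $\mathbf D_t\notin\mathcal R$. Here $\tilde{\mathbf D}_t=\frac1t\sum_{l\le t}\mathbf D_{l-1}$, and

$$c_t^{(i)}\boldsymbol\beta_t^{(i)}=\sum_{l\le t,\ i_l=i}\mathbf D_{l-1}^\top\mathbf M_l\mathbf x^{(i)} .$$

Apply Azuma's inequality, from time $T$ until $\tau$, to these sums and to the counts. Apply it also to the sums defining $t\bar{\mathbf B}_t$ and $t\bar{\mathbf C}_t$, with $\boldsymbol\alpha_l$ replaced by $\boldsymbol\alpha(\mathbf G_l,\tilde{\mathbf D}_{l-1}^\top\mathbf x_l)$. With probability tending to one as $T\to\infty$, all the martingale parts are at most $t^{2/3}$ for all $t\ge T$, and the wait for a full mask after any $t\ge T$ is at most $\log^2t$. Work on this event.

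The first $T$ steps contribute errors $o(T)$. Thus $\boldsymbol\beta_t^{(i)}=\tilde{\mathbf D}_t^\top\mathbf x^{(i)}+o(1)$, and by Lipschitz continuity of the codes,

$$n(\bar{\mathbf B}_t,\bar{\mathbf C}_t)=\frac1t\sum_{l\le t}(\mathbf B,\mathbf C)(\mathbf D_{l-1},\tilde{\mathbf D}_{l-1})+o(1).$$

These errors vanish uniformly in $T\le t\le\tau$ as $T\to\infty$ with $m$ fixed. For large $T$, the left side therefore has level

$$U_t=\frac1t\sum_{l\le t}3\operatorname{sat}\big(q(\mathbf D_{l-1})-Q_{l-1}\big),\qquad\text{where }Q_t=q(\tilde{\mathbf D}_t).$$

Lemma 4 gives $\tau=\infty$ by induction. Assumption (A) follows from $\mathbf D_t\in\mathcal R$ and (7).

*3) The run does not settle.* At the first full mask after $T$, we have $(U,Q)=(0,-1)$. From then on $q(\mathbf D_t)=U_t+O(\varepsilon)$, so

$$\begin{aligned}(t+1)(U_{t+1}-U_t)&=3\operatorname{sat}(U_t-Q_t)-U_t+O(\varepsilon),\\(t+1)(Q_{t+1}-Q_t)&=U_t-Q_t+O(\varepsilon).\end{aligned}$$

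Consider

$$W=U^2-3UQ+3Q^2=\tfrac34(U-Q)^2+\tfrac14(U-3Q)^2 .$$

It starts at $3$ and moves by $O(1/t)$ per step. If $W_t\le3/4$, then $|U_t-Q_t|\le1$, and the drift is $(2U-3Q,\,U-Q)+O(\varepsilon)$. Convexity of $W$ then gives

$$W_{t+1}-W_t\ge\frac{W_t-O(\varepsilon)}{t+1}.$$

For large $m$ and $T$, it follows that $W_t\ge1/2$ forever.

If every limit point were stationary, then $q(\mathbf D_t)$, and hence $U_t$ and $Q_t$, would eventually be $O(\varepsilon)$. This contradicts $W_t\ge1/2$ for large $m$. Propositions 4 and 1 follow. ∎

## Appendix B. Algebraic details

### B-1. Properties (P1)–(P4)

The difference $\phi-b$ equals $\lambda/s$ on $(0,1]$ and $(s_e-s)/(ps)$ on $[1,4/3]$, and it decreases afterwards. Since $1<s_e\le1.02$, this gives (P1).

On $[1,4/3]$ we have $\phi'\ge\|\mathbf z\|^2-s_e/p>0$, because $\|\mathbf z\|^2=\frac9{16}(1-\frac1p)\ge\frac38$ and $s_e/p\le0.34$. The rest of (P2) is read from the table.

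The objective is

$$\bar f(\mathbf d)=\frac{\|\mathbf x\|^2}2-\frac{(\mathbf x^\top\mathbf d)^2}{2(\|\mathbf d\|^2+\lambda)} .$$

Thus $\bar f(s\mathbf x)=\bar f(0)\,\lambda/(s^2\|\mathbf x\|^2+\lambda)$ and $\bar f(\mathbf e_1)\ge(p-1)/(32p^2)$. This gives (P3), and also $\bar f(\mathbf x)\le\lambda/2$.

For nonzero $\mathbf d\ge0$, the exact code $\alpha$ is positive, and $\nabla\bar f(\mathbf d)=\alpha^2(\mathbf d-\mathbf x/\alpha)$. Stationarity means $\mathbf d=\pi(s)$ with $s=1/\alpha$. This forces $\phi(s)=b(s)$, so $s=s_e$. Taking absolute values of the entries does not increase $\bar f$, so some global minimizer is nonzero and nonnegative. This gives (P4).

### B-2. Proof of Lemma 4

*Part 1.* Put $z=q(\mathbf D)-q(\tilde{\mathbf D})$, so that $|z|\le16$. The anchor $2\mathbf a_1$ has code $(1+O(\varepsilon),0)$. Its second coordinate is exactly zero, because the corresponding residual correlation has modulus close to $1/2<1$.

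Every other column has the form $R\mathbf a_2+\xi\mathbf a_1$, with $R\le3m$ and $\xi$ bounded. With $\mathbf G=\mathbf D^\top\mathbf D$ and $\zeta=R\varepsilon z/(3m)$,

$$\tilde{\mathbf D}^\top\mathbf x-\mathbf G\begin{pmatrix}0\\R\end{pmatrix}=\begin{pmatrix}\xi-\frac34\zeta\\-\xi/2\end{pmatrix}+O(\varepsilon^2),\qquad\mathbf G=\begin{pmatrix}1&-\frac12\\-\frac12&1\end{pmatrix}+O(\varepsilon^2).$$

Solve the coding problem in the bounded variables $(\alpha_1,\alpha_2-R)$, with $|\alpha_2|$ replaced by $\alpha_2$. Up to $O(\varepsilon^2)$,

$$\alpha_1=(\xi-\zeta-2)_+-(\zeta-\xi-\tfrac23)_+,\qquad\alpha_2=R-1-\tfrac12(\xi-\alpha_1).$$

For all our columns $\alpha_2>0$, so this is the true code. For the anchor $3m\mathbf a_2$, the threshold conditions are strict, and $\alpha_1=0$ exactly.

The anchors give the terms along $\mathbf a_1$ and $\mathbf a_2$ in (7), and the main terms of $C_{11}$ and $C_{22}$. The six other columns have $\alpha_1=O(1)$, $\alpha_2=O(m)$ and $\mathbf x-\alpha_2\mathbf a_2=O(1)$. It remains to compute the component of $\mathbf b^{(1)}-C_{12}\mathbf a_2$ along $\mathbf e$, to which the anchors contribute nothing.

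Each of the six columns contributes $\frac{\sqrt3}4\alpha_1(2+\xi-\alpha_1)+O(\varepsilon^2)$. In the order listed in Instance 2, and up to $O(\varepsilon^2)$, the values of $\alpha_1(2+\xi-\alpha_1)$ are

$$32+4\varepsilon z,\qquad4\varepsilon(-1-z)_+,\qquad-\tfrac43\varepsilon(z-1)_+\ \text{ (three times)},\qquad\tfrac43\varepsilon-32 .$$

Their sum is $\frac43\varepsilon(1+3\operatorname{sat}z)$, as required.

*Part 2.* For $\mathbf D\in\mathcal R$, we have $C_{12}(\mathbf d^{(2)}-\mathbf a_2)=O(\varepsilon^2)$. So (7) gives the targets

$$\hat{\mathbf d}^{(1)}=2(1+O(\varepsilon))\mathbf a_1+\frac{\varepsilon(1+U+O(\varepsilon))}{\sqrt3\,m}\mathbf e,\qquad\hat{\mathbf d}^{(2)}=\Big(1+\frac{1+O(\varepsilon)}{3m}\Big)\mathbf a_2+O(m^{-2}).$$

Both have norm greater than one, so a full update normalizes them. The new atoms are

$$\mathbf a_1+\frac{\varepsilon(1+U)}{2\sqrt3\,m}\mathbf e+O(\varepsilon^2/m)\qquad\text{and}\qquad\mathbf a_2+O(m^{-2}).$$

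Since $|U|\le3$, the dictionary stays in $\mathcal R$ whichever atom is updated first, and $q(\mathbf D^+)=U+O(\varepsilon)$.

Finally, each entry of a target has the same sign as the corresponding entry of $\mathbf D$, and a larger modulus. If the atom has unit norm and only one row is selected, the projection returns the current entry. ∎

## References

[1] A. Mensch, J. Mairal, B. Thirion, and G. Varoquaux, "Stochastic subsampling for factorizing huge matrices," *IEEE Trans. Signal Process.*, 2018. arXiv:1701.05363.

[2] J. Mairal, F. Bach, J. Ponce, and G. Sapiro, "Online learning for matrix factorization and sparse coding," *J. Mach. Learn. Res.*, 2010.

[3] J. Mairal, "Stochastic majorization-minimization algorithms for large-scale optimization," *NIPS*, 2013.

[4] A. Mensch, J. Mairal, G. Varoquaux, and B. Thirion, "Subsampled online matrix factorization with convergence guarantees," arXiv:1611.10041.

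[5] H. Lyu, "Stochastic regularized majorization-minimization with weakly convex and multi-convex surrogates," arXiv:2201.01652.

[6] V. S. Borkar, "Stochastic approximation with two time scales," *Systems Control Lett.*, 1997.

[7] M. Wang, E. X. Fang, and H. Liu, "Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions," arXiv:1411.3803.

[8] T. Chen, Y. Sun, and W. Yin, "Solving stochastic compositional optimization is nearly as easy as solving stochastic optimization," arXiv:2008.10847.

[9] R. FitzHugh, "Impulses and physiological states in theoretical models of nerve membrane," *Biophys. J.*, 1961.

[10] R. Pemantle, "Nonconvergence to unstable points in urn models and stochastic approximations," *Ann. Probab.*, 1990.

[11] M. Benaïm, "Dynamics of stochastic approximation algorithms," *Séminaire de Probabilités XXXIII*, 1999.

[12] D. A. Freedman, "On tail probabilities for martingales," *Ann. Probab.*, 1975.

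[13] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
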